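# Exact scaling-and-squaring methods for closed-form matrix functions: a classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which closed-form functions admit an exact scaling-and-squaring method. A function has closed form if it is obtained from rational functions by finitely many algebraic operations and solutions of linear differential equations. The method may carry any finite number of auxiliary functions, and its doubling step may be polynomial, rational, or defined implicitly by algebraic equations. We prove that a closed-form function, meromorphic at the origin, admits such a method if and only if it is, respectively, a polynomial, rational or algebraic function of terms $z^r$ and $\varphi_\ell(cz^r)$ with $r>0$ rational. This excludes the error function, the Airy function, and Bessel functions whose order is not half an odd integer. We also treat two families that need not have closed form. A Mittag-Leffler function $E_{\alpha,\beta}$ with $0<\alpha<2$ admits a method exactly when $\alpha=1$ and $\beta$ is an integer. The solution operator of a non-local problem with a piecewise analytic weight admits one exactly when the weight is a piecewise exponential polynomial.

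## 1 Introduction

Exponential integrators for stiff differential systems rest on the evaluation, at a matrix argument $A$, of the functions
$$
\varphi_0(z)=e^z,\qquad \varphi_\ell(z)=\frac1{(\ell-1)!}\int_0^1(1-t)^{\ell-1}e^{tz}\,dt,\quad \ell\ge1 .
$$
The standard approach for dense matrices is scaling and squaring [4, 17]. One approximates the functions at $A/2^s$ and then applies $s$ times the identity
$$
\varphi_\ell(2z)=2^{-\ell}\Big[\varphi_0(z)\varphi_\ell(z)+\sum_{j=1}^{\ell}\frac{\varphi_j(z)}{(\ell-j)!}\Big]. \tag{1}
$$
Because (1) closes up on a finite list of functions, the cost grows only logarithmically with $\|A\|$.

Aceto and Gemignani [2] extended this approach to the inverses $\psi_\ell=1/\varphi_\ell$ by running a Newton–Schulz iteration inside each doubling step. Their motivation comes from non-local problems. If $u'=Au$ and $\int_0^1w(t)u(t)\,dt=b$, then
$$
u(0)=F_w(A)^{-1}b,\qquad F_w(z)=\int_0^1w(t)e^{tz}\,dt, \tag{2}
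$$
whenever the inverse exists. Up to constants, the weights $(1-t)^{\ell-1}$ give the $\psi$-functions. The analysis in [2] also uses the fact that $\varphi_\ell$ is a confluent hypergeometric function.

This raises the question of how far scaling and squaring reaches once inner Newton iterations are allowed. One would like such a method for other weights, for other hypergeometric functions, and for the Mittag-Leffler functions that replace $\varphi_\ell$ in fractional problems. The absence of a known duplication formula settles nothing, since suitable auxiliary functions might close the recurrence.

In this paper we answer the question for all closed-form functions that are meromorphic at the origin. This class includes the solutions of linear differential equations with polynomial coefficients, and the functions built from them by quotients and composition. We show that the $\varphi$-functions account for every exact method:

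- a polynomial doubling step exists exactly for the polynomials in $z^r$ and $\varphi_\ell(cz^r)$;
- a step with inversions exists exactly for their quotients;
- a step that solves algebraic equations exists exactly for the algebraic functions of them.

The auxiliary functions are not assumed to have closed form. A separate argument settles (2) for all piecewise analytic weights, and the Mittag-Leffler functions with $0<\alpha<2$. Our results concern the existence of exact recurrences, not their numerical stability or the convergence of the inner iterations.

Functions with a multiplication theorem go back to Poincaré. Ritt [15] classified the differentially algebraic solutions of a single equation $f(qz)=R(f(z))$; see also [7]. For *linear* recurrences with rational coefficients, a power series solution that also satisfies a linear differential equation is rational [14, 16]. The same holds if it satisfies any algebraic differential equation [3]. Nonlinear systems such as (1) fall outside these results. Closest to our work is that of Di Vizio, Hardouin and Wibmer [8], who study nonlinear difference relations among solutions of linear differential equations that have first order or an almost simple Galois group. We allow arbitrary Galois groups and towers of equations. The idea of separating rescaled functions by their singularities also appears in [6], and our use of Galois groups follows Kolchin [11].

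The paper is organized in four further sections. Section 2 defines doubling schemes, states the classification and constructs the schemes. Section 3 proves that there are no others. Section 4 treats special functions and non-local problems, and Section 5 draws conclusions.

## 2 Doubling schemes

Throughout, $\sigma g(z)=g(2z)$ and $\delta=z\,d/dz$. These commuting operators act on the algebraically closed field $\Omega$ of convergent Puiseux series at $0$, with $\sigma z^r=2^rz^r$.

**Definition 2.1.** A *doubling scheme* for $f$ is a finite tuple $F=(f_1,\dots,f_m)$ of functions meromorphic near $0$, with $f_1=f$, such that each $\sigma f_i$ is algebraic over $\mathbb C(z,F)$. The scheme is *rational* if $\sigma f_i\in\mathbb C(z,F)$ for all $i$. It is *polynomial* if the $f_i$ are holomorphic at $0$ and $\sigma f_i\in\mathbb C[z,F]$ for all $i$.

Thus (1) is a polynomial scheme, and the method of [2] implements the rational scheme $(\psi_\ell,\varphi_0,\dots,\varphi_\ell)$.

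Call a function or formal series $g$ *$\sigma$-finite* if $\mathbb C(z,g,\sigma g,\sigma^2g,\dots)$ has finite transcendence degree. This property is preserved by field operations, by passing to algebraic elements, and by $\delta$. A $\sigma$-finite $g$ satisfies a nontrivial polynomial relation
$$
\Pi(z,g,\sigma g,\dots,\sigma^dg)=0. \tag{3}
$$

Conversely, suppose that (3) holds. Choose a *minimal relation*, with $d$ least and $\Pi(z,y_0,\dots,y_d)$ irreducible. Then $g,\dots,\sigma^{d-1}g$ are algebraically independent over $\mathbb C(z)$, and so are their images under $\sigma$. Hence every relation of order $d$ is a multiple of $\Pi$, and $\Pi$ involves both $y_0$ and $y_d$. It follows that $g$ is $\sigma$-finite and that
$$
\partial\Pi/\partial y_0\ne0,\qquad \partial\Pi/\partial y_d\neq0\qquad\text{at }(z,g,\dots,\sigma^dg). \tag{4}
$$
If $g$ is meromorphic near $0$, then $(g,\dots,\sigma^dg)$ is a doubling scheme. Therefore *a function meromorphic near $0$ has a doubling scheme if and only if it is $\sigma$-finite.*

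**Definition 2.2.** A function has *closed form* if, on some disc, it belongs to the last member of a chain $\mathbb C(z)=L_0\subset\dots\subset L_n$ of fields of meromorphic functions in which each $L_{i+1}$ is a Picard–Vessiot extension of $L_i$. This means that $L_{i+1}$ is generated by the entries of a fundamental matrix of a linear differential system over $L_i$.

The class is closed under algebraic operations, differentiation, integration, exponentiation and composition.

Let $\mathcal A\subset\Omega$ be the $\mathbb C$-algebra generated by
$$
z^r,\quad \varphi_\ell(cz^r),\qquad r\in\mathbb Q_{>0},\ c\in\mathbb C,\ \ell\ge0 .
$$
Its field of fractions is generated by the $z^r$ and the $e^{cz^r}$. Let $\mathcal E$ be the algebraic closure of that field in $\Omega$. Our main result is the following.

**Theorem 2.3.** *Let $f$ have closed form and be meromorphic near $0$. Then:*

1. *$f$ has a doubling scheme if and only if $f\in\mathcal E$;*
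2. *$f$ has a rational scheme if and only if $f$ is a quotient of elements of $\mathcal A$;*
3. *$f$ has a polynomial scheme if and only if $f\in\mathcal A$.*

### 2.1 Constructing the schemes

We prove the three "if" statements together. Finitely many elements of $\mathcal A$ lie in an algebra
$$
R_0=\mathbb C[\zeta,\ \varphi_\ell(v):\ \ell\le N,\ v\in\mathcal V],\qquad \zeta=z^{1/n},
$$
where $\mathcal V$ is a finite set of monomials of positive degree in $\zeta$. The operator $\sigma^n$ doubles $\zeta$ and multiplies each $v$ by a power of $2$. By (1), it maps $R_0$ into itself.

Let $R$ be generated by the images of $R_0$ under the substitutions $\zeta\mapsto\omega2^{j/n}\zeta$, with $\omega^n=1$ and $0\le j<n$. This algebra is finitely generated, and it is stable under $\sigma$ and under the rotations $\zeta\mapsto\omega\zeta$. By Noether's theorem, its subalgebra $R'$ of rotation invariants is finitely generated. Moreover, $R'$ is $\sigma$-stable and consists of entire functions of $z$.

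Since $f$ is rotation invariant, in cases 1, 2 and 3 it is respectively algebraic over $R'$, a quotient of elements of $R'$, or an element of $R'$. Then $f$, together with generators of $R'$, is a scheme of the required type. ∎

### 2.2 Exponential coordinates

Any finite set of exponentials $e^{cz^r}$ lies in a multiplicative group generated by
$$
x_i=e^{u_i},\qquad u_i=c_iz^{r_i},\quad 1\le i\le m,
$$
where the $u_i$ are linearly independent over $\mathbb Q$. Let $n$ be a common denominator of the $r_i$, and put $\zeta=z^{1/n}$ and $\tau=\sigma^n$. Exponentials of distinct polynomials in $\zeta$ without constant term are linearly independent over $\mathbb C(\zeta)$. Hence $\zeta,x_1,\dots,x_m$ are algebraically independent, and
$$
\tau\zeta=2\zeta,\qquad \tau x_i=x_i^{Q_i},\qquad Q_i=2^{nr_i}\in\{2,4,8,\dots\}. \tag{5}
$$
In particular, $\mathcal E$ is contained in the differential field $\mathcal S$ of all $\sigma$-finite elements of $\Omega$.

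## 3 The classification

The proof of necessity in part 1 has three components:

- doubling moves the finite nonzero singularities of a differential equation, which allows us to remove them;
- for equations with rational coefficients, the two remaining singularities force a commutative Galois group;
- for equations with exponential coefficients, the exponentials can be eliminated one at a time.

### 3.1 Tools from differential Galois theory

We work in a differential closure $\mathcal U$ of $(\Omega,\delta)$. Its constants are $\mathbb C$. By uniqueness of the differential closure, $\sigma$ extends to a differential automorphism of $\mathcal U$.

Let $B\subset\mathcal U$ be a differential field containing $\mathbb C$. We write $B\langle g\rangle$ for the differential field generated by $g$ over $B$. Each differential module $M$ over $B$, that is, each linear system up to change of basis, has a unique Picard–Vessiot (PV) field $P(M)\subset\mathcal U$. We use the following standard facts [11, 13] about a PV extension $P=P(M)$ with group $G=\mathrm{Gal}(P/B)$.

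- **(G1)** We have $\dim G=\operatorname{trdeg}(P/B)$. Closed subgroups correspond to intermediate differential fields, and normal ones to PV subextensions.
- **(G2)** For a differential field $L$ with $B\subset L\subset\mathcal U$, the extension $PL/L$ is PV, and restriction gives $\mathrm{Gal}(PL/L)\cong\mathrm{Gal}(P/P\cap L)$.
- **(G3)** The modules $M'$ with $P(M')\subset P$ are those obtained from $M$ by direct sums, tensor products, duals and subquotients. They correspond to the representations of $G$, compatibly with these operations, and $P(M')$ is the fixed field of the kernel.

Let $B^+$ be the field of elements of $\mathcal U$ that are algebraic over some PV extension of $B$. If $B'/B$ is algebraic, then $B'^+=B^+$, because a solution of a linear equation over $B'$ also solves one over $B$.

Using the coordinates (5), let $k_i$ be the algebraic closure of $\mathbb C(z,x_1,\dots,x_i)$. We consider $B=k(x)$ in two cases:
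$$
\text{(a)}\quad k=\mathbb C,\ \ x=\zeta,\ \ \tau x=2x;\qquad\qquad
\text{(b)}\quad k=k_{i-1},\ \ x=x_i,\ \ \tau x=x^Q .
$$
In both cases $k$ is algebraically closed, $\tau k=k$, and $\delta x/x\in k$. Replacing $x$ by $x^{1/d}$ and $\tau$ by $\tau^d$ preserves these properties and does not change $B^+$.

The derivation preserves the local ring $\mathcal O_a\subset B$ of every point $a\in k\cup\{\infty\}$. Call $M$ *regular at $a$* if it contains a $\delta$-stable $\mathcal O_a$-lattice. Every module is regular at all but finitely many points. Regularity is preserved by the operations in (G3). It is therefore a property of $P(M)$, inherited by PV subextensions.

Finally, let $M_j=B\otimes_{\tau^j}M$ be the module obtained by applying $\tau^j$ to the matrix of $M$. Its PV field is $P_j=B\cdot\tau^jP$.

### 3.2 Removing the finite singularities

**Lemma 3.1.** *In either case, let $g\in\mathcal S\cap B^+$. After replacing $x$ by one of its roots, there are PV extensions $P$ and $P_*$ of $B$ such that:*

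1. *$g$ is algebraic over $P$, and $P$ contains no $x^{1/d}$ with $d>1$;*
2. *every $P_j$, $j\ge0$, is algebraic over $P_*$;*
3. *$P$ is regular at every $a\in k\setminus\{0\}$.*

*Proof.* Choose a PV extension $P$ over which $g$ is algebraic. As $P$ is finitely generated, there is a largest $d$ with $x^{1/d}\in P$. Take this root as the new $x$.

Put $K=B\langle g\rangle\cap P$, a subfield of $\mathcal S$. By (G1) and (G2),
$$
\operatorname{trdeg}\big(P\langle g\rangle/B\langle g\rangle\big)=\operatorname{trdeg}(P/K)=\operatorname{trdeg}\big(P\langle g\rangle/K\big).
$$
Thus $g$ is algebraic over $K$. Replace $P$ by the PV subextension generated by the Galois conjugates of $K$. Property 1 now holds.

The field $K$ is finitely generated over $B$ by $\sigma$-finite elements. Hence, for some $N$, all the fields $\tau^jK$ are algebraic over $P_*=P_0P_1\cdots P_N$.

Next, $\tau^{-j}B$ is either $B$ or the cyclic extension $k(x^{1/Q^j})$. Property 1 gives $P\cap\tau^{-j}B=B$. By (G2),
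$$
\mathrm{Gal}(P_j/B)\cong\mathrm{Gal}(\tau^jP/\tau^jB)\cong G. \tag{6}
$$
Consequently $P_j$ is generated over $B$ by the conjugates of $\tau^jK$ under $\mathrm{Gal}(P_j/B)$. These automorphisms extend to $P_jP_*$ and preserve $P_*$. All the conjugates are therefore algebraic over $P_*$, which proves property 2.

Fix $a\in k\setminus\{0\}$. As $j$ varies, the zeros of $\tau^j(x-a)$ form an infinite subset of $k$. Choose $j$ and such a zero $b$ at which $P_*$ is regular. The PV extension $P_j\cap P_*$ is regular at $b$, and $P_j$ is finite over it by (G2). By (6),
$$
P_j\cap P_*=P(M'_j),
$$
where $P(M')\subset P$ is the fixed field of a finite normal subgroup $N_a$ of $G$.

A $\delta$-stable $\mathcal O_b$-lattice in $M'_j$ meets $1\otimes M'$ in a $\delta$-stable $\mathcal O_a$-lattice. Thus $P(M')$ is regular at $a$.

Take the product of the groups $N_a$ over the finitely many $a\in k\setminus\{0\}$ at which $P$ is not regular. It is a finite normal subgroup. Its fixed field has all three properties. ∎

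### 3.3 Equations with rational coefficients

**Theorem 3.2.** $\mathcal S\cap\mathbb C(z)^+\subset\mathcal E$.

*Proof.* Let $g$ belong to the left side, and apply Lemma 3.1 in case (a). Regularity at $a\in\mathbb C^*$ implies that all solutions are meromorphic near $a$. The algebraic closure of $B$ in $P$ is thus unramified over $\mathbb C^*$, so it is generated by a root of $x$. By property 1 it equals $B$. Hence $G$ is connected.

Let $\mathrm{Ad}(P)$ be the module corresponding to the adjoint representation of $G$. Its Galois group is $G/Z$, where $Z$ is the centre of $G$. The group $\mathrm{Gal}(P_jP_*/B)$ maps onto $\mathrm{Gal}(P_j/B)$, and it maps onto $\mathrm{Gal}(P_*/B)$ with finite kernel. Passing to Lie algebras shows that
$$
\mathrm{Ad}(P)_j=\mathrm{Ad}(P_j)\quad\text{is a quotient of }\mathrm{Ad}(P_*)\text{ for every }j .
$$

By the Hukuhara–Turrittin theorem [13, Chapter 3], a module has at $\infty$ finitely many exponential factors $e^{p(x)}$. Here $p$ is a polynomial without constant term in a fractional power of $x$. The factors of a quotient are among those of the module, and the point is regular singular when all the $p$ vanish.

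If $p(x)$ occurs for $\mathrm{Ad}(P)$, then every $p(2^jx)$ occurs for $\mathrm{Ad}(P_*)$. This forces $p=0$. The same argument applies at $0$.

Thus $\mathrm{Ad}(P)$ has only regular singularities, and its monodromy group is generated by one loop around $0$. By Schlesinger's theorem [13, Chapter 5], this cyclic group is Zariski dense in $G/Z$. So $Z$ and one further element generate a dense subgroup of $G$, and $G$ is commutative.

It follows that $G$ is a product of multiplicative and additive groups. Hence $P$ is generated by elements $y$ with $\delta y/y\in B$ or $\delta y\in B$. The solutions of these equations are locally meromorphic on $\mathbb C^*$. After dividing by, or subtracting, rational functions, we may therefore take as generators:

- elements $y_i$ with $\delta y_i/y_i\in\mathbb C[x,x^{-1}]$;
- possibly one element $\lambda$ with $\delta\lambda=1$.

Choose among them a transcendence basis of $\mathcal EP$ over $\mathcal E$. We claim that it remains algebraically independent over $\Omega$. Otherwise, by the Kolchin–Ostrowski theorem [11], either $\lambda\in\Omega$, or a nontrivial Laurent monomial $y$ in the chosen $y_i$ lies in $\Omega$.

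The first alternative is impossible, since the derivative $\delta$ of a Puiseux series has no constant term. In the second, $\delta y/y$ has no negative powers and has a rational constant term $\rho$. As it is a Laurent polynomial, $y=Cz^\rho e^{p(x)}$ for a polynomial $p$. Then $y\in\mathcal E$, contrary to the choice of the basis.

Since $g\in\Omega$ is algebraic over $\mathcal EP$, the claim shows that it is algebraic over $\mathcal E$. Hence $g\in\mathcal E$. ∎

### 3.4 Equations with exponential coefficients

In case (b) we need a version of Katz's measure of irregularity [10]. Let $t$ be $x$ or $1/x$. Define $s(M)$ as the least rational $s\ge0$ such that, over some field $k(t^{1/e})$, the module has a lattice $\Lambda$ at $t=0$ that is stable under $D=t^s\delta$.

We check that this least value exists. If $s>0$, then $D$ induces a $k$-linear map $\bar D$ on $\bar\Lambda=\Lambda/t^{1/e}\Lambda$. If some lattice $\Lambda'$ is stable for a smaller exponent $s'\ge0$, then $D^n\Lambda'\subset t^{n(s-s')}\Lambda'$ for all $n$. In that case $\bar D$ is nilpotent.

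Now take a cyclic vector $v$ of $M$, with $\delta^dv+a_1\delta^{d-1}v+\dots+a_dv=0$, and put
$$
s=\max\Big\{0,\ \max_i\frac{-\operatorname{ord}_ta_i}{i}\Big\}. \tag{7}
$$
The vectors $t^{is}\delta^iv$, $0\le i<d$, span a $D$-stable lattice. If $s>0$, then $\bar D$ is a companion matrix that is not nilpotent. Hence (7) is the value of $s(M)$.

In particular, $s(M)=0$ implies regularity at $t=0$, and
$$
s(M_j)=Q^js(M). \tag{8}
$$
By (G3), $P(M')\subset P(M)$ implies $s(M')\le s(M)$. The next lemma extends this to algebraic dependence.

**Lemma 3.3.** *If $P(M)$ is algebraic over $P(M_*)$, then $s(M)\le s(M_*)$.*

*Proof.* Suppose that $s=s(M)>s(M_*)$. Let $d=\dim M$, and let $V$ be the representation corresponding to $M$. Let $N$ be the subgroup fixing $P(M)\cap P(M_*)$. It is normal, and it is finite by (G2).

The invariant algebra $\mathrm{Sym}(V)^N$ contains $d$ algebraically independent homogeneous elements, which we may take of a common degree $h$. So $(\mathrm{Sym}^{nh}V)^N$ corresponds to a submodule $M^{(n)}\subset\mathrm{Sym}^{nh}M$ with
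$$
\dim M^{(n)}\ge\binom{n+d-1}{d-1},\qquad s(M^{(n)})\le s(M_*)<s .
$$

Take the lattice $\Lambda$ constructed from (7), and intersect $\mathrm{Sym}^{nh}\Lambda$ with the scalar extension of $M^{(n)}$. Reduction gives a subspace of $\mathrm{Sym}^{nh}\bar\Lambda$, of dimension $\dim M^{(n)}$, on which $\bar D$ is nilpotent.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\bar D$ on $\bar\Lambda$. They are not all zero. Its eigenvalues on $\mathrm{Sym}^{nh}\bar\Lambda$ are the sums $\sum\alpha_i\lambda_i$ over multi-indices with $|\alpha|=nh$. None of these vanishes if the $\lambda_i$ are all equal. Otherwise only $O(n^{d-2})$ of them vanish. For large $n$, this contradicts the dimension bound. ∎

**Theorem 3.4.** *For $i\ge1$, we have $\mathcal S\cap k_i^+\subset k_{i-1}^+$.*

*Proof.* Let $g$ belong to the left side. Apply Lemma 3.1 in case (b), with $P=P(M)$ and $P_*=P(M_*)$. By (8) and Lemma 3.3,
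$$
Q^js(M)\le s(M_*)\qquad\text{for all }j,
$$
both at $x=0$ and at $x=\infty$. Hence $M$ is regular at these two points as well.

Choose $\delta$-stable lattices $\Lambda_a$ at all points, with all but finitely many spanned by one fixed basis of $M$. They define a vector bundle on $\mathbb P^1_k$. Its twisted spaces of sections
$$
H_n=\{v\in M:\ v\in\Lambda_a\text{ for all }a\in k,\quad v\in x^n\Lambda_\infty\}
$$
are finite-dimensional over $k$, and span $M$ for large $n$. They are $\delta$-stable because $\delta x/x\in k$.

Thus $M$ is a quotient of $B\otimes_kH_n$, where $H_n$ is a differential module over $k$. Since $x\in k^+$, we obtain $P\subset P(H_n)(x)\subset k^+$. Therefore $g\in k^+$. ∎

### 3.5 Completing the proof

To pass from one equation to a tower, we recall a result of Kumbhakar and Srinivasan [12, Theorem 1.2], which builds on work of Nishioka and Umemura.

**Theorem 3.5.** *Let $k\subset K\subset L$ be differential fields of characteristic zero, where $k$ has algebraically closed constants and $L$ is reached from $k$ by finitely many PV extensions. Then there is a chain $k=K_0\subset\dots\subset K_p=K$ in which each $K_i$ is a differential subfield of a PV extension of $K_{i-1}$.*

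*Proof of Theorem 2.3, part 1.* Suppose that $f$ has a doubling scheme, so that $f\in\mathcal S$. The field $L_n$ of Definition 2.2 is also reached from $\mathbb C(z)\langle f\rangle$ by PV extensions. It therefore embeds in $\mathcal U$ over that field. Thus $\mathcal E\langle f\rangle$ lies in the tower formed by the fields $\mathcal EL_i$.

If $f\notin\mathcal E$, Theorem 3.5 gives a differential field $K'$, with $\mathcal E\subsetneq K'\subset\mathcal E\langle f\rangle\subset\mathcal S$, that lies in a PV extension of $\mathcal E$. This extension is also PV over $K'$, so it embeds in $\mathcal U$ over $K'$.

Take $g\in K'\setminus\mathcal E$. Only finitely many elements of $\mathcal E$ are needed to write down the differential system and to express $g$ through its solutions. Hence $g\in k_m^+$ for suitable coordinates (5). Applying Theorem 3.4 repeatedly gives $g\in k_0^+=\mathbb C(z)^+$. Theorem 3.2 then gives $g\in\mathcal E$, a contradiction. ∎

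For parts 2 and 3, regard (5) as a finite unramified self-map $\tau$ of the torus $X=(\mathbb C^*)^{m+1}$ with coordinates $\zeta,x_1,\dots,x_m$.

**Lemma 3.6.** *If $Y\subset X$ is a nonempty hypersurface, then $\bigcup_j\tau^{-j}Y$ is Zariski dense.*

*Proof.* We may assume that $Y$ is irreducible. If $Y=\{\zeta=a\}$, its preimages are the infinitely many fibres $\{\zeta=2^{-j}a\}$.

Otherwise, $\tau^{-j}Y$ meets all but finitely many fibres of $\zeta$. It is also invariant under multiplication of each $x_i$ by the $Q_i^j$-th roots of unity. For large $j$, a fixed Laurent polynomial that vanishes on these grids vanishes on the whole fibres, and so is zero. ∎

*Proof of Theorem 2.3, part 2.* Let $F$ be a rational scheme. By part 1, $f$ is algebraic over $\mathbb C(X)$ for suitable coordinates. The algebraic closure $L$ of $\mathbb C(X)$ in $\mathbb C(X)(F)$ is a finite extension. It contains $f$, and $\tau L\subset L$.

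Let $U$ be the Galois extension of $\mathbb C(X)$ generated by all roots of the coordinates. The field $L\cap U$ is contained in the field generated by their $d$-th roots, for some $d$. Take these roots as new coordinates, adjoin them to $L$, and replace $\tau$ by $\tau^d$. Then $L$ and $U$ are linearly disjoint over $\mathbb C(X)$.

As $\tau^{-1}\mathbb C(X)\subset U$, comparison of degrees gives
$$
L\cong\mathbb C(X)\otimes_{\tau\mathbb C(X)}\tau L .
$$
So the normal finite cover of $X$ defined by $L$ is isomorphic to its pullback under $\tau$. Its branch locus $Y$ satisfies $\tau^{-1}Y=Y$. By purity of the branch locus and Lemma 3.6, $Y$ is empty.

Every connected finite unramified cover of a torus is dominated by one obtained by extracting roots of the coordinates. Hence $L\subset U$, and therefore $f\in L=\mathbb C(X)$. ∎

*Proof of Theorem 2.3, part 3.* Let $F$ be a polynomial scheme. By part 2, we may assume that $f\in\mathbb C(X)$. Write $\mathbb C[X]$ for the ring of Laurent polynomials.

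The finitely generated domain $R=\mathbb C[X][F]$ contains every $\tau^jf$. By generic freeness, $R[1/h]$ is free over $\mathbb C[X][1/h]$ for some nonzero $h\in\mathbb C[X]$. Consequently
$$
R\cap\mathbb C(X)\subset\mathbb C[X][1/h].
$$
If $Y$ is the polar divisor of $f$ on $X$, all the sets $\tau^{-j}Y$ therefore lie in $\{h=0\}$. Lemma 3.6 gives $f\in\mathbb C[X]$.

Thus $\zeta^Nf$ is a polynomial in $\zeta$ and the $e^{\pm u_i}$, for some $N$. For $v=\pm u_i$, substitute
$$
e^v=\sum_{j<N}\frac{v^j}{j!}+v^N\varphi_N(v).
$$
Since $\zeta$ divides $v$, this expresses $f$ as an element of $\mathcal A$ plus a Laurent polynomial in $\zeta$. As $f$ is holomorphic at $0$, that Laurent polynomial has no negative powers. Hence $f\in\mathcal A$. ∎

## 4 Applications

### 4.1 Special functions

Every member of $\mathcal E$ is elementary in Liouville's sense. Classically, the error function and the Airy function are not elementary, and neither is $J_\nu$ when $\nu\notin\frac12+\mathbb Z$; see [11, 13]. For $\nu\in\frac12+\mathbb Z$, the entire function $z^{-\nu}J_\nu(z)$ lies in $\mathbb C[z^{\pm1},e^{\pm iz}]$. It then lies in $\mathcal A$, by the last step of the preceding proof. We obtain the following result.

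**Corollary 4.1.** *The functions $\operatorname{erf}$ and $\operatorname{Ai}$ have no doubling scheme. The function $z^{-\nu}J_\nu(z)$ has one if and only if $\nu\in\frac12+\mathbb Z$.*

For functions that need not have closed form, we use asymptotic expansions. The next lemma belongs to the theory of coefficient growth for $q$-algebraic equations, developed at length in [5]. We give a direct proof.

**Lemma 4.2.** *Let $u=\sum_{n\ge0}u_nz^{-n}$ be a $\sigma$-finite formal series with $\log^+|u_n|=o(n^2)$. Then $u$ converges for large $|z|$.*

*Proof.* Put $\xi=1/z$, so that $\sigma u(\xi)=u(\xi/2)$. Write a minimal relation (3) with coefficients polynomial in $\xi$. By (4), $\partial\Pi/\partial y_0$ has a finite order $h$ along $u$.

Write $u=p+\xi^{h+1}v$, where $p$ is the Taylor polynomial of degree $h+1$ and $v=\sum_{n\ge1}v_n\xi^n$. Expand the relation at $p$ and divide by a constant multiple of $\xi^{2h+1}$. This gives
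$$
v(\xi)=b(\xi)+\sum_{i=1}^d\sum_{l=0}^hc_{il}\,\xi^{-l}v(\xi/2^i)+\xi\,\Theta\big(\xi,v(\xi),\dots,v(\xi/2^d)\big),
$$
where $b$ is a Laurent polynomial and $\Theta$ is a polynomial.

Set $\mu_n=\max\{1,\max_{i\le n}(i^2|v_i|)^{1/i}\}$, so that $\log\mu_n=o(n)$. The coefficients of each fixed power of $\sum_{i\ge1}\xi^i/i^2$ are $O(n^{-2})$. Comparing coefficients therefore gives, for large $n$,
$$
n^2|v_n|\le C2^{-n}\mu_{n+h}^{\,n+h}+C\mu_n^{\,n-1}.
$$

Suppose that $v$ diverges, so that $\mu_n\to\infty$. Call $n$ a record if $n^2|v_n|=\mu_n^n$. There are arbitrarily large records. At each sufficiently large one, the last term can be absorbed into the left side, giving
$$
(n+h)\log\mu_{n+h}\ge n\log\mu_n+n\log2-O(1).
$$
Since $\log\mu_n=o(n)$, it follows that $\mu_{n+h}\ge\sqrt2\,\mu_n$. Hence there is a record $n'\in(n,n+h]$ with $\mu_{n'}\ge\sqrt2\,\mu_n$. Iteration gives $\mu_{n+jh}\ge2^{j/2}$ for all $j$, contradicting $\log\mu_n=o(n)$. ∎

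If a function has an asymptotic expansion in powers of $1/z$ as $z\to-\infty$, any relation (3) passes to that expansion. Lemma 4.2 then rules out factorial divergence.

**Theorem 4.3.**

1. *Let $0<\alpha<2$ and $\beta\in\mathbb C$. The function $E_{\alpha,\beta}(z)=\sum_{n\ge0}z^n/\Gamma(\alpha n+\beta)$ has a doubling scheme if and only if $\alpha=1$ and $\beta\in\mathbb Z$.*
2. *Let $b\notin\{0,-1,-2,\dots\}$. The function ${}_1F_1(a;b;z)$ has a doubling scheme if and only if one of $a$ and $b-a$ is a nonpositive integer, or both are positive integers.*

*Proof.* As $z\to-\infty$, we have [9]
$$
E_{\alpha,\beta}(z)\sim-\sum_{n\ge1}\frac{z^{-n}}{\Gamma(\beta-\alpha n)} .
$$
For large $n$, the coefficients are $-\pi^{-1}\Gamma(1-\beta+\alpha n)\sin\pi(\beta-\alpha n)$. If a scheme exists, the series converges by Lemma 4.2. This forces $e^{2\pi i(\beta-\alpha n)}\to1$, so $\alpha$ and $\beta$ are integers. Conversely, for integer $\beta$, the function $E_{1,\beta}$ is $\varphi_{\beta-1}$ if $\beta\ge1$, and $z^{1-\beta}e^z$ if $\beta\le0$.

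For part 2, suppose that a scheme exists and that neither $a$ nor $b-a$ is a nonpositive integer. The factor $(-z)^a$ is $\sigma$-finite, and [1, Chapter 13]
$$
(-z)^a\,{}_1F_1(a;b;z)\sim\frac{\Gamma(b)}{\Gamma(b-a)}\sum_{n\ge0}\frac{(a)_n(a-b+1)_n}{n!}(-z)^{-n}.
$$
This series converges only if it terminates, so $b-a$ is a positive integer. Kummer's identity ${}_1F_1(a;b;z)=e^z\,{}_1F_1(b-a;b;-z)$ gives the same conclusion for $a$.

In the listed cases, the function is a polynomial, a polynomial times $e^z$, or $F_w$ for a polynomial weight. Each of these lies in $\mathcal A$. ∎

In particular, the function $\varphi_\ell=E_{1,\ell+1}$ of real order $\ell>0$, or its reciprocal, has a doubling scheme only when $\ell$ is an integer.

### 4.2 Non-local conditions

We return to (2). For $F_w\ne0$, the functions $F_w$ and $1/F_w$ have doubling schemes, or rational schemes, simultaneously.

Let $0=t_0<\dots<t_m=1$. We call $w$ *piecewise analytic* if on each $(t_{i-1},t_i)$ it equals a function $w_i$ that is analytic near $[t_{i-1},t_i]$. An exponential polynomial is a finite linear combination of terms $t^je^{ct}$.

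**Theorem 4.4.** *Let $w$ be piecewise analytic. Then $F_w$ has a doubling scheme if and only if every $w_i$ is an exponential polynomial, and in that case it has a rational scheme. It has a polynomial scheme if and only if every $w_i$ is a polynomial.*

*Proof.* Extend $w$ by zero, and set $w_0=w_{m+1}=0$. For $0\le i\le m$, define
$$
v_i=w_{i+1}-w_i,\qquad W_i(z)=\sum_{n\ge0}v_i^{(n)}(t_i)(-z)^{-n-1}.
$$
The coefficients are $O(C^nn!)$. Suppose that $F_w$ is $\sigma$-finite. We show in three steps that the $W_i$ are rational.

*Step 1: the $W_i$ converge and are $\sigma$-finite.* Assume this for all indices $l<i$. Then each such $v_l$ is entire of exponential type, and $e^{t_lz}W_l=\int_{t_l}^\infty v_l(t)e^{tz}dt$ when $\operatorname{Re}z$ is sufficiently negative. Hence
$$
e^{-t_iz}\Big(F_w-\sum_{l<i}e^{t_lz}W_l\Big)=\int_0^\infty(w-w_i)(t_i+s)\,e^{sz}\,ds .
$$
The left side is $\sigma$-finite. By Watson's lemma, the right side has the expansion $W_i$ as $z\to-\infty$. So $W_i$ is $\sigma$-finite, and it converges by Lemma 4.2. By induction, there is $r>0$ such that
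$$
F_w(z)=\sum_{i=0}^me^{t_iz}W_i(z),\qquad |z|>r. \tag{9}
$$

*Step 2: the $W_i$ are algebraic over the field $\mathcal M_0$ of meromorphic functions on $\mathbb C$.* Otherwise, the field of meromorphic functions on $\{|z|>r\}$ has a derivation $\Delta$ that vanishes on $\mathcal M_0$ but not on every $W_i$. Put $Y_{i,j}=\Delta(\sigma^jW_i)$. Apply $\Delta\sigma^j$ to a minimal relation for $W_i$ and to (9). We obtain
$$
\sum_{l=0}^{d_i}a_{i,l}(2^jz)\,Y_{i,j+l}(z)=0,\qquad
\sum_{i=0}^me^{2^jt_iz}\,Y_{i,j}(z)=0. \tag{10}
$$
Here the $a_{i,l}$ are meromorphic at $\infty$, and $a_{i,0}a_{i,d_i}\neq0$ by (4).

Choose a real $z_0>r$ that avoids the countably many zeros and poles of the nonzero functions in (10). Put $y_{i,j}=Y_{i,j}(z_0)$. The first recurrence can be solved both forwards and backwards, with coefficients bounded by $e^{O(j)}$. Thus each sequence $(y_{i,j})_j$ is either identically zero or satisfies
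$$
e^{-Cj^2}\le\max_{0\le l<d_i}|y_{i,j+l}|\le e^{Cj^2},\qquad j\ge1 .
$$

Let $i$ be the largest index whose sequence is nonzero. The second identity in (10) forces $i>0$ and
$$
|y_{i,j}|\le m\exp\big(Cj^2-2^j(t_i-t_{i-1})z_0\big).
$$
This contradicts the lower bound.

*Step 3: the $W_i$ are rational.* By its minimal relation, $W_i$ is algebraic over $\mathbb C(z,\sigma W_i,\dots,\sigma^{d_i}W_i)$. The elements of this field are meromorphic on $\{|z|>r/2\}\cup\{\infty\}$. So $W_i$ continues to that region with at most algebraic singularities.

Continue (9) around any closed path in $\{|z|>r/2\}$ that avoids these singularities, obtaining branches $\widetilde W_i$. Since $F_w$ is entire,
$$
\sum_ie^{t_iz}\big(\widetilde W_i-W_i\big)=0 .
$$
Each difference has a Puiseux expansion at $\infty$. Letting $z\to+\infty$ shows that they all vanish. The $W_i$ are therefore single-valued, hence meromorphic, on $\{|z|>r/2\}$.

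Repeating the argument extends them meromorphically to the Riemann sphere without $0$. By Step 2, they grow at most like a power of $1/|z|$ near $0$. Hence they are rational.

Inverting the Laplace transform shows that the $v_i$, and so the $w_i$, are exponential polynomials. Conversely, such weights give (9) with rational $W_i$, and Theorem 2.3 supplies a rational scheme.

Finally, if $F_w$ has a polynomial scheme, then it has closed form by (9), so $F_w\in\mathcal A$. By linear independence of exponentials, the $W_i$ have no pole other than $0$. The $w_i$ are then polynomials. Conversely, for a piecewise polynomial weight, $F_w$ is a linear combination of the functions $\varphi_\ell(t_iz)$. ∎

Analyticity cannot be replaced by smoothness. Let $w$ be the density of $\sum_{j\ge1}2^{-j}U_j$, where the $U_j$ are independent and uniform on $[0,1]$. This weight is infinitely differentiable but not piecewise analytic, and $F_w(2z)=\varphi_1(z)F_w(z)$.

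### 4.3 Approximate schemes of bounded size

The obstruction cannot be avoided by tuning the coefficients of a scheme of fixed size.

**Proposition 4.5.** *Let holomorphic functions $g_n$ converge uniformly to $f$ near $0$. Suppose that each $g_n$ has a rational scheme with $m$ components and formulas of degree at most $D$, where $m$ and $D$ are fixed. Then $f$ has a doubling scheme.*

*Proof.* The $m+2$ functions $z,g_n,\sigma g_n,\dots,\sigma^mg_n$ are rational expressions of bounded degree in $m+1$ quantities. Counting monomials gives a nonzero polynomial relation among them, of degree bounded in terms of $m$ and $D$. Normalize its coefficient vector and pass to a convergent subsequence. The limit is a nontrivial relation (3) for $f$. ∎

## 5 Conclusions

We have classified the closed-form functions, meromorphic at the origin, that admit an exact scaling-and-squaring method. Polynomial steps reach the algebra generated by the $z^r$ and $\varphi_\ell(cz^r)$. Inner inversions, as in [2], reach its quotients, and inner algebraic solves reach its algebraic closure. We have also identified the admissible piecewise analytic weights and the admissible Mittag-Leffler functions with $0<\alpha<2$.

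For the excluded holomorphic functions, approximating rational schemes must grow in size or degree as the tolerance decreases. The optimal rate of this growth remains open. So does the classification for solutions of nonlinear differential equations, where elliptic and theta functions provide further duplication formulas.
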